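# ON DERIVING THE CLASS OF LINES FROM ALGEBRAIC SETS OVER ANOTHER FIELD

Claude

*Autonomous unpublished manuscript*

Smoktunowicz proved that a bounded number of Boolean operations cannot produce the lines of the real plane from VC classes of index 1. We add to the starting classes the inverse images of algebraic sets over a field $E$, of any fixed degree and in any fixed number of variables. We show that the real lines can then be obtained, uniformly on finite sets, exactly when $E$ contains a copy of the real algebraic numbers. This follows from a necessary and sufficient condition valid for the lines over any infinite field. In particular, those lines can never be obtained in this way from a field of a different characteristic.

**Notations and definitions.** As in [13], for $\mathcal F,\mathcal G\subset 2^I$ we write $\mathcal F'$, $\mathcal F\wedge\mathcal G$, $\mathcal F\vee\mathcal G$ for the classes of complements, intersections and unions, and $\mathcal F\wedge J$ for the trace of $\mathcal F$ on $J$. The *index* of a class is its VC dimension, and a *chain* is a class linearly ordered by inclusion. For a field $K$, the class of lines in $K^2$ is denoted by $\mathcal L(K)$.

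A class on $I$ is *linear of rank $s$ over $E$* if there is a map $\varphi:I\to E^s$ such that every member of the class is the inverse image of a linear subspace. The sets in $E^n$ defined by polynomial equations of degree at most $d$ form a linear class of rank $\binom{n+d}{d}$, and so do their inverse images under any map.

We call $\mathcal F\subset 2^I$ *derivable over the fields* $E_1,\dots,E_k$ if there are $m,s$ with the following property. For every finite $J\subset I$, the trace $\mathcal F\wedge J$ is contained in a class obtained by at most $m$ operations $',\wedge,\vee$ from classes on $J$, each of which has index at most 1 or is linear of rank $s$ over some $E_i$.

We write $K\preceq E$ if there is $h$ such that every finite system of polynomial equations over $\mathbb Z$ which is solvable in $K$ is solvable in some extension of $E$ of degree at most $h$. The equations $p=0$ and $py=1$ show that $K$ and $E$ then have the same characteristic.

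A subspace of $E^s$ is identified with its $s\times s$ reduced row echelon matrix. It is *defined over* every subfield containing the entries. Sums and intersections of subspaces defined over a subfield are defined over it. Finally, $\Omega_{N/B}$ is the space of Kähler differentials of a field extension $N/B$.

**Introduction.** Answering questions of Kwapień and of Hoffmann-Jørgensen, Su and Taylor, Smoktunowicz [13] showed that $\mathcal L(\mathbb R)$ is not a Boolean combination of classes of index 1. In our terms, it is not derivable over a finite field. The incidence bounds of [1] give another proof. Derivations of this kind are now studied in communication complexity as constant-cost reductions [5], and integer point–line incidence was recently shown to have no randomized protocol of constant cost [7].

The class $\mathcal L(\mathbb R)$ is itself linear. This suggests a way to measure how far the result of [13] can be improved:

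*Over which fields may all linear classes be added to the classes of index 1 without making the lines derivable?*

It is classical that a finite configuration can force its coordinate field [11], and hence that the least rank of a matrix pattern depends on the field [9]. Such configurations do not suffice here, since we allow arbitrary fixed rank and Boolean operations. The closest result we know is Walsberg's [14, Theorem 7.5]: an infinite field which is trace definable in an algebraically closed field of characteristic 0 has characteristic 0. That direction is accessible to counting, because finite planes have too many incidences. In the opposite direction the starting classes already include the finite planes. We know of no earlier result showing that the rational lines are not derivable over $\overline{\mathbb F}_p$.

The aim of this paper is to answer the question for the lines over every infinite field, in all characteristics.

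The proof uses the density Hales–Jewett theorem [6] and an averaging in the manner of Furstenberg's correspondence principle. Ramsey theory was used to symmetrize Boolean combinations in [5]. We then isolate a part of highest degree, as one does with cross-effects of polynomial functors. We linearize it by differentials, following Ingleton [8], and coordinatize it, following von Staudt and von Neumann [12]. Algebraic dependence alone would not detect the characteristic, since monomials realize the rational projective plane in every characteristic (cf. [4]). This is why we need the finite generation proved in Step 6.

**Deriving lines from linear classes.** Our result is the following.

THEOREM. *Let $K$ be an infinite field and let $E_1,\dots,E_k$ be arbitrary fields. Then $\mathcal L(K)$ is derivable over $E_1,\dots,E_k$ if and only if $K\preceq E_i$ for some $i$.*

Proof. Suppose that $K\preceq E_i$ with bound $h$, and let $J\subset K^2$ be finite. Choose one line for each trace on $J$. The incidences and non-incidences form a polynomial system over $\mathbb Z$, once each condition $u\ne0$ is written as $uw=1$. Solve it in an extension $F$ of $E_i$ of degree at most $h$. A linear equation on $F^2$ is a system of affine equations over $E_i$. So $\mathcal L(K)\wedge J$ is linear of rank $2h+1$ over $E_i$.

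Conversely, suppose that $\mathcal L(K)$ is derivable with rank $s$. We may assume that $K$ is countable, by passing to an infinite subfield containing a solution of each solvable system. It suffices to embed $K$ in a finite extension of a field elementarily equivalent to some $E_i$. Indeed, solvability of a given system in an extension of given degree is a first-order property.

*Step 1. Large sets of flags.* Let $\tilde K=K(\tau_1,\dots,\tau_s)$ be a rational function field and put $X=\{\tau_1,\dots,\tau_s\}$. Let $V$ be the $\tilde K$-vector space with basis $e_1,e_2,\dots$.

The structure $\Pi$ has *points* $(x,t)\in\tilde K\times V$ and *lines* $H(x)=xa+b$, where $a,b\in V$. We call $a$ the slope and put $H_x=(x,H(x))$. An incident pair $(H_x,H)$ is a *flag*. Let $\Pi_0$ consist of the points and nonvertical lines of $K^2$.

An *embedding* is a map of points and lines, not necessarily injective, which preserves incidence, non-incidence and equality of abscissae. For $c\in\tilde K$, a line $H^0$ of $\Pi$ and $q\ge1$, the map

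$$(x,y)\mapsto\bigl(c+x,\ H^0(c+x)+ye_q\bigr)\tag{1}$$

induces an embedding of $\Pi_0$ in $\Pi$. Conversely, every finite part of $\Pi$ embeds in $\Pi_0$. To see this, apply a linear functional $V\to\tilde K$ and substitute elements of $K$ for the $\tau_i$, keeping finitely many given nonzero quantities nonzero.

Fix finite parts $C_1\subset C_2\subset\dots$ exhausting $\Pi$. A set of flags of $\Pi_0$ is *large* if each $C_n$ has an embedding which takes all its flags into that set.

LEMMA 1. *A random set which contains each flag of $\Pi_0$ with probability at least $\delta>0$ is large with positive probability. In particular, every finite partition of the flags has a large class.*

Proof. By [6], for finite $\Lambda$, $\varepsilon>0$ and large $n$, every subset of $\Lambda^n$ of density at least $\varepsilon$ contains a combinatorial line. For $\Lambda\subset K^d$, choose $\lambda_1,\dots,\lambda_n\in K$ with no vanishing nonempty subsum. Let $\nu(\Lambda,\varepsilon)$ be the law of $\sum\lambda_iz_i$, where the $z_i$ are independent and uniform in $\Lambda$. Every set of measure at least $\varepsilon$ then contains a set $z+\lambda\Lambda$ with $\lambda\neq0$.

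Let $C$ be a finite part of $\Pi_0$ whose set $D$ of abscissae has at least two elements. Put $\nu_1=\nu(D,\delta/4)$, and let $\alpha_1,\dots,\alpha_r$ be the affine bijections of $K$ taking $D$ into the support of $\nu_1$. Identify lines with elements of $K^2$ and put

$$\Lambda=\{H\circ\alpha_i^{-1}:H\in C,\ i\le r\},\qquad \nu_2=\nu(\Lambda,\delta/4r).$$

Identify flags with pairs $(x,H)$, and let a set $\mathcal S$ of flags have $\nu_1\times\nu_2$-measure at least $\delta/2$. For some $\alpha=\alpha_i$, the lines $H$ with $\alpha(D)\times\{H\}\subset\mathcal S$ have $\nu_2$-measure at least $\delta/4r$. They therefore include a set $H^0+\lambda\Lambda$. The map $(x,y)\mapsto(\alpha x,H^0(\alpha x)+\lambda y)$ embeds $C$ with all its flags in $\mathcal S$.

The random set has measure at least $\delta/2$ with probability at least $\delta/2$. So with probability at least $\delta/2$ it works for infinitely many $C_n$, and hence for all. For a partition, choose a class at random. ∎

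*Step 2. A minimal representation.* A *representation* is a finite list of relations between the points and lines of $\Pi$ whose conjunction is incidence. Each relation must be of one of three kinds:

- a *chain relation* $R$, for which the sets $\{P:R(P,H)\}$ form a chain;
- a *positive* relation $f(P)\subset g(H)$;
- a *negative* relation $f(P)\not\subset g(H)$.

Here $f(P)$ and $g(H)$ are subspaces of $E^s$, and $E$ is a field, depending on the relation, elementarily equivalent to some $E_i$. By Łoś's theorem, each kind is preserved by ultraproducts of pull-backs.

A representation exists. By [13, Proposition], every class of index at most 1 is contained in $(\mathcal G_1\wedge\mathcal G_2)\vee(\mathcal G_3\wedge\mathcal G_4)'$ for some chains $\mathcal G_i$. So on each finite part of $\Pi_0$, incidence is a Boolean function of boundedly many chain relations and positive relations. An ultraproduct gives such a description on all of $\Pi_0$.

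Partition the flags by the truth values of these relations and take a large class. Pull the relations back to the $C_n$ and take a nonprincipal ultraproduct; we call this *passing to the large set*. Every relation is now constant on the flags of $\Pi$. Negating those which are false there gives a representation.

Give a chain relation weight 0. Give a positive and a negative relation, respectively, the weights

$$\max_H\dim g(H)-\min_P\dim f(P)\qquad\text{and}\qquad-\dim\bigcap_Hg(H).$$

Ultraproducts of pull-backs do not increase weights. Fix a representation with the fewest relations and, subject to this, the least total weight.

*Step 3. Averaging.* Let $U$ be the group of linear automorphisms $\sigma$ of $V$ which fix almost all $e_i$ and satisfy $\sigma e_i-e_i\in\operatorname{span}(e_l:l>i)$. Every linear map

$$\theta:\operatorname{span}(e_i:i<q)\to\operatorname{span}(e_i:i\ge q)\tag{2}$$

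gives an element $\mathrm{id}+\theta$ of $U$, where $\theta e_i=0$ for $i\ge q$. In particular, if $t\notin\operatorname{span}(t_1,\dots,t_r)$ and $q$ is large, then for each $y\in K$ some $\sigma\in U$ fixes the $t_i$ and takes $t$ to $t+ye_q$.

Let $\Gamma$ be the group of automorphisms of $\Pi$ generated by the maps

$$(x,t)\mapsto(x+c,\ \sigma t+xa+b)\qquad(c\in\tilde K,\ \sigma\in U,\ a,b\in V)$$

and by the substitutions $\tau_i\mapsto\tau_i+\kappa$, $\kappa\in K$, acting on all coordinates. It is a countable increasing union of solvable groups, so it has a right-invariant mean. The mean defines a probability measure on the ultrafilters $\mathcal U$ on $\Gamma$.

For each $\mathcal U$, pull the fixed representation back by every $\gamma\in\Gamma$ and take the ultraproduct along $\mathcal U$. This gives a *random representation*, and from now on $f,g$ denote its maps. Right invariance has the following consequence, which we call *invariance*: for each $\gamma\in\Gamma$, the polynomial relations over $\mathbb Z$ among the entries of all $f(\gamma P),g(\gamma H)$ have the same joint law as those among the entries of all $f(P),g(H)$.

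Every event below is obtained from such relations by countably many operations. Note here that a finite tuple has only countably many possible ideals of relations. For a set $\mathcal P$ of points, let $F(\mathcal P)$ be the field generated by the entries of the $f(P)$, $P\in\mathcal P$.

LEMMA 2. *The list contains a positive relation. For this relation:*

(a) *almost surely, $g(H)=\sum_{i=1}^s f(H_{c+\tau_i})$ for all $H$ and all $c\in\tilde K$;*

(b) *almost surely, $f(P)=g(H^1)\cap\dots\cap g(H^s)$ whenever the $H^i$ pass through $P$ and have linearly independent slopes;*

(c) *if $Y\subset V$ is a subspace and $t\notin Y$, then almost surely $f(0,t)$ is not defined over $F(\tilde K\times Y)$.*

Proof. Suppose that a negative relation fails at some pair $(P,H)$ with probability $\delta>0$. This pair is not a flag, so we may assume that $P=(0,0)$ and $b=H(0)\ne0$. Take (1) with $c=0$, $H^0\equiv b$ and $q$ large. Each of its lines $H^*$ is an image of $H$ under the stabilizer of $P$, so $f(P)\subset g(H^*)$ with probability $\delta$.

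By Lemma 1, for some $\mathcal U$ the flags on the lines with this property form a large set. The space $f(P)$ is not contained in the intersection of all the values of $g$, because the relation holds on flags. Passing to the large set therefore lowers the weight, a contradiction. Thus a negative relation almost surely holds everywhere and can be deleted. By minimality there is none.

Suppose next that all the relations are chain relations. We use the Erdős–Szekeres theorem, as in [13] (cf. also [3]). Take a large finite set of points $(x,x^2e_1)$. For each relation, order these points so that the members of its chain are initial segments. Taking monotone subsequences repeatedly, we find three points of which the same one is in the middle in every order. The line through the other two must contain it, which is false. So there is a positive relation.

(a) Let $d\le s$ be the maximum of $\dim g(H)$ in the fixed representation. Put $W_i(H)=\sum_{l\le i}f(H_{\tau_l})$, with $W_0(H)=0$. If (a) fails, then by invariance $\dim W_s(H)<d$ with positive probability. Hence for some $i$ the event

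$$\dim W_{i-1}(H)<d,\qquad f(H_x)\subset W_{i-1}(H)$$

has positive probability for $H=0$ and $x=\tau_i$. It has the same probability for all $H$ and all $x\in\tau_i+K$. This follows by using first the substitutions, and then the maps $(x,t)\mapsto(x,t+H(x))$.

Apply Lemma 1 to (1) with $c=\tau_i$. Replace $g(H)$ by its subspace $W_{i-1}(H)$ and pass to the large set. The new relation holds on all flags and implies the old one. We thus obtain a representation of smaller weight, a contradiction.

(b) Let $d'$ be the minimum of $\dim f(P)$ in the fixed representation. Fix independent $a_1,\dots,a_s$, and let $H^{P,a}$ be the line through $P$ with slope $a$. Put $W_i(P)=\bigcap_{l\le i}g(H^{P,a_l})$, with $W_0(P)$ the whole space. If (b) fails for these slopes, then for some $i$ the event

$$\dim W_{i-1}(P)>d',\qquad W_{i-1}(P)\subset g(H^{P,a})$$

has positive probability for $P=(0,0)$ and $a=a_i$. Using $U$ and translations, we see that for large $q$ it has the same probability for all $P$ and all $a\in a_i+Ke_q$.

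Apply Lemma 1 to (1) with $c=0$ and $H^0(x)=xa_i$. Replacing $f(P)$ by the larger space $W_{i-1}(P)$ and passing to the large set again lowers the weight.

(c) If (c) fails, there are a finite $\mathcal P\subset\tilde K\times Y$ and a matrix $r$ of rational functions over $\mathbb Z$ such that $f(0,t)=r(f(\mathcal P))$ with probability $\delta>0$. For large $q$ and all $x,y\in K$, invariance gives probability $\delta$ to the event

$$f(x,t+ye_q)=r\bigl(f(\mathcal P+(x,0))\bigr).$$

Apply Lemma 1 to (1) with $c=0$ and $H^0\equiv t$, and pass to the large set. Now $f(P)$ depends only on the abscissa of $P$. Every line has a point with that abscissa, so the relation holds everywhere and can be deleted. This contradicts minimality. ∎

*Step 4. Generating the fields.* Fix this positive relation and discard the null set on which (a) or (b) fails. For an infinite-dimensional subspace $Y\subset V$ and $P=(x,t)$, put $[P]_Y=\{x\}\times(t+Y)$. For all $H,x,c$ we have

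$$F([H_x]_Y)\subset F\Bigl(\bigcup_{i=1}^s[H_{c+\tau_i}]_Y\Bigr).\tag{3}$$

Indeed, through any point of $[H_x]_Y$ there pass $s$ lines congruent to $H$ modulo $Y$ with independent slopes. Apply (a) and (b) to them.

LEMMA 3. *Let $Y$ be infinite-dimensional and of finite codimension in a subspace $Y'$, and let $t\in V$. Then $F(\tilde K\times(t+Y'))$ is generated by finitely many fields $F([P]_Y)$ with $P\in X\times(t+Y')$.*

Proof. Let $b_1,\dots,b_r$ span $Y'$ modulo $Y$, and put $D=t+Xb_1+\dots+Xb_r$. Call a point $Q$ *known* if $F([Q]_Y)$ lies in the field generated by the $F([P]_Y)$, $P\in X\times D$.

By (3) for horizontal lines, all of $\tilde K\times D$ is known. By (3) for the lines $x\mapsto t'+(x-c)b_i$, if $\tilde K\times(t'+Xb_i)$ is known, then so is $\tilde K\times(t'+\tilde Kb_i)$. Use this successively for $i=1,\dots,r$. ∎

LEMMA 4. *Let $Y$ be infinite-dimensional, and fix $x$ and $t$. Suppose that a random set $\mathcal R$ contains each point of $(x+X)\times(t+Y)$ with probability at least $1-\varepsilon$. Then with probability at least $1-s\varepsilon$ the following holds simultaneously for all $t'\in t+Y$: there are $s$ independent vectors $a\in Y$ such that*

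$$(x+\tau_i,\ t'+\tau_ia)\in\mathcal R\qquad(i=1,\dots,s).$$

Proof. Let $(\Phi_q)$ be a Følner sequence in the additive group $Y$, and put

$$\delta_q(t')=\sum_{i=1}^s\frac{\#\{a\in\Phi_q:(x+\tau_i,t'+\tau_ia)\notin\mathcal R\}}{\#\Phi_q}.$$

By Fatou's lemma and Markov's inequality, $\liminf\delta_q(t)<1$ with probability at least $1-s\varepsilon$. The Følner property gives $\delta_q(t')-\delta_q(t)\to0$ for every $t'\in t+Y$. On this event the admissible $a$ therefore have positive upper density, for every $t'$. They cannot lie in a finite-dimensional subspace, since such a subspace has infinite index and hence density zero. ∎

*Step 5. The part of highest degree.* Let $M=\tilde K^{s+1}$. Choose a linear map $\pi:V\to M$ such that every vector of $M$ equals $\pi e_i$ for infinitely many $i$. A point $(x,t)$ *lies over* $\pi t$. For $S\subset M$ put

$$Z(S)=F(\tilde K\times\pi^{-1}S).$$

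Let $p(v,S)$ be the probability that $f(P)$ is defined over $Z(S)$, where $P$ lies over $v$. Translations by $\tilde K\times\ker\pi$ show that this does not depend on $P$.

Given finitely many vectors $t$ and a linear map $\rho:M\to M$, there is $\sigma\in U$ such that, for these vectors,

$$\pi\sigma t=\rho\pi t,\qquad\text{and}\qquad\sigma t=t\ \text{ whenever }\ \rho\pi t=\pi t.\tag{4}$$

Indeed, take $\theta=\iota(\rho-\mathrm{id})\pi$ in (2), where $q$ is large and $\iota$ is a linear right inverse of $\pi$ with values in $\operatorname{span}(e_i:i\ge q)$. Membership in $Z(S)$ involves only finitely many points, so invariance gives

$$p(v,S)\le p(\rho v,\rho S).\tag{5}$$

Put $\partial(u_1,\dots,u_n)=\bigcup_i\operatorname{span}(u_l:l\ne i)$, which is empty for $n=0$. Consider the statement

$$p\bigl(u_1+\dots+u_n,\ \partial(u_1,\dots,u_n)\bigr)=1\quad\text{for all }u_1,\dots,u_n\in M.\tag{$D_n$}$$

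By (5), it suffices to check it for one independent tuple.

Lemma 2(c) shows that $(D_1)$ is false. On the other hand, $(D_s)$ is true. Let $P=(x,t)$ lie over $\sum u_l$, and take $s$ lines through $P$ with independent slopes in $\pi^{-1}(-\sum u_l/\tau_l)$. Their points with abscissa $x+\tau_i$ lie over $\sum_l(1-\tau_i/\tau_l)u_l$, in which the coefficient of $u_i$ is zero. So (a) and (b) give $(D_s)$.

Let $n$ be least such that $(D_n)$ holds; then $2\le n\le s$. Choose independent vectors $u_1,\dots,u_{n-2},v_1,v_2,v_3$ in $M$. Let $M_0$ be the span of the $u_i$ and $M_1$ the span of the $v_i$. For subspaces $A\subset M_1$ put

$$S=M_0\cup\bigl(M_1+\partial(u_1,\dots,u_{n-2})\bigr),\qquad N(A)=Z\bigl(S\cup(A+M_0)\bigr).$$

Write $N(v)=N(\tilde Kv)$, $B=N(0)=Z(S)$ and $N=N(M_1)=Z(M_1+M_0)$.

Apply $(D_n)$ to the tuples $(v,v',\lambda_1u_1,\dots,\lambda_{n-2}u_{n-2})$ with $v\in A$ and $v'\in A'$. Writing composita as products, we obtain

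$$N(A+A')=N(A)N(A')\quad\text{almost surely}.\tag{6}$$

Moreover,

$$N(v_1)\ne B\quad\text{with positive probability}.\tag{7}$$

Otherwise $p(v_1+\sum u_i,S)=1$. Take $\rho$ fixing $M_0$ and projecting $M_1$ onto $\tilde Kv_1$. Then $\rho S=\partial(v_1,u_1,\dots,u_{n-2})$, and (5) gives $(D_{n-1})$, contrary to the choice of $n$.

Let $T(A)$ be the subspace of $\Omega_{N/B}$ spanned by the differentials of the elements of $N(A)$. We claim that if $A\cap A'=0$, then almost surely

$$N(A)\subset N(A')\ \text{ implies }\ N(A)=B,\tag{8}$$

$$T(A)\cap T(A')=0.\tag{9}$$

Take $\rho$ fixing $M_0$, projecting $M_1$ onto $A$ and annihilating $A'$. For $S'=S\cup(A'+M_0)$ we have $\rho S'\subset S\subset S'$. So (5) gives $p(v,S')=p(v,S)$ for all $v\in A+M_0$. Since $B\subset N(A')$, this proves (8).

For (9), fix a finite set $\mathcal P_0$ of points over $A+M_0$. Let $r$ and $r'$ be the ranks of the differentials of the entries of $f(\mathcal P_0)$ in $\Omega_{N/B}$ and in

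$$\Omega_{N/N(A')}=\Omega_{N/B}/T(A'),$$

respectively. Clearly $r'\le r$.

Differentials commute with directed unions. So $r'$ is the decreasing limit of the corresponding ranks $r(\mathcal P,\mathcal Q)$ in $\Omega_{F(\mathcal Q)/F(\mathcal P)}$. Here $\mathcal P$ runs through the finite sets over $S'$, and $\mathcal Q\supset\mathcal P\cup\mathcal P_0$ through the finite sets over $M_1+M_0$.

The map $\sigma$ given by (4) for $\mathcal Q$ fixes $\mathcal P_0$. Also $\sigma\mathcal P$ lies over $S$, and $\sigma\mathcal Q$ lies over $M_1+M_0$. Hence

$$\mathbb E\,r(\mathcal P,\mathcal Q)=\mathbb E\,r(\sigma\mathcal P,\sigma\mathcal Q)\ge\mathbb E\,r.$$

Thus $r'=r$ almost surely. Since $\mathcal P_0$ was arbitrary, (9) follows.

*Step 6. Almost surely, $N$ is finitely generated over $B$.* Call a field *small* if it lies in a finitely generated extension of $B$. Subextensions of finitely generated field extensions are finitely generated. So by (6) and symmetry, it suffices to show that $N(v_1)$ is almost surely small. By Lemma 3 with $Y=\ker\pi$ and $Y'=\pi^{-1}(\tilde Kv_1+M_0)$, it suffices to show this for $Z(\{z\})$, for each $z\in\tilde Kv_1+M_0$.

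Fix such a $z$, fix $\varepsilon>0$, and choose $t^*$ with $\pi t^*=z+v_2$. By (6), there are finite sets $\mathcal P_1$ over $\tilde Kv_1+M_0$ and $\mathcal P_2$ over $S\cup(\tilde Kv_2+M_0)$ such that $f(0,t^*)$ is defined over $F(\mathcal P_1\cup\mathcal P_2)$ with probability at least $1-\varepsilon$.

Take $q$ beyond all indices occurring in $t^*$ and in these points, and put

$$Y=\ker\pi\cap\operatorname{span}(e_i:i\ge q).$$

Choose $e\in\operatorname{span}(e_i:i\ge q)$ with $\pi e=v_2$. Let $\eta(t)$ be the $v_2$-coordinate of $\pi t$ in a basis of $M$ containing the $u_i$ and the $v_i$.

For $y\in Y$, use $\theta(t)=\eta(t)(y-e)$ in (2). The resulting $\sigma$ fixes $\mathcal P_1$ and moves $\mathcal P_2$ to a set over $S$. It takes $t^*$ to $t_0+y$, where $t_0=t^*-e\in\pi^{-1}(z)$. Therefore

$$\mathbb P\bigl(f(0,t_0+y)\text{ is defined over }BF(\mathcal P_1)\bigr)\ge1-\varepsilon\qquad(y\in Y).\tag{10}$$

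Call a point $P$ *good* if $F([P]_Y)$ is small. Given $P=(x,t)$ over $z$, put

$$\mathcal P=\bigcup_{i=1}^s\bigl(\mathcal P_1+(x+\tau_i,\ t-t_0)\bigr).$$

These translations preserve the set of points over $S$. By (10), Lemma 4 applies to the set of all $Q$ such that $f(Q)$ is defined over $BF(\mathcal P)$. Together with (a) and (b), it gives $F([P]_Y)\subset BF(\mathcal P)$ with probability at least $1-s\varepsilon$. So each point over $z$ is good with at least this probability.

Apply Lemma 4 again, to the set of good points and the subspace $\ker\pi$, once for each $x\in X$. By (3), with probability at least $1-s^3\varepsilon$, all points of $X\times\pi^{-1}(z)$ are good simultaneously. On this event $Z(\{z\})$ is small, by Lemma 3 with $Y'=\ker\pi$. Since $\varepsilon$ was arbitrary, the claim follows.

*Step 7. Conclusion.* The space $M_1$ has countably many subspaces. We can therefore fix $\mathcal U$ for which $N(v_1)\ne B$, the extension $N/B$ is finitely generated, and all instances of (6), (8), (9) hold. In particular, $\Omega_{N/B}$ has finite dimension over $N$.

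Suppose that $\Omega_{N/B}=0$. A finitely generated extension with no nonzero derivation is finite and separable [10, Ch. VIII, §5], so it has finitely many intermediate fields. Hence $N(v_2+\lambda v_1)=N(v_2+\mu v_1)$ for some $\lambda\ne\mu$. By (8), both fields equal $B$. By (6), so does $N(v_1)$, a contradiction.

Thus $\Omega_{N/B}\ne0$. By (6) and (9), the Proposition below applies to $T$. It gives a unital homomorphism of $\tilde K$ into a matrix algebra over $N$. Now $N$ is a subfield of a field $E$ elementarily equivalent to some $E_i$. The $E$-algebra generated by the image of $\tilde K$ is nonzero, commutative and finite-dimensional. Its quotient by a maximal ideal is a finite extension of $E$ containing a copy of $K$. ∎

The last step used the classical coordinatization argument (cf. [12]), which we include in the form needed.

PROPOSITION. *Let $K$ and $N$ be fields, and let $\Omega\neq0$ be a vector space over $N$. Let $T$ map the subspaces of $K^3$ to subspaces of $\Omega$. Suppose that $T(K^3)=\Omega$, that $T(A+A')=T(A)+T(A')$ always, and that $T(A)\cap T(A')=0$ whenever $A\cap A'=0$. Then there is a unital homomorphism of $K$ into the endomorphism ring of a nonzero subspace of $\Omega$.*

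Proof. Write $T(v)=T(Kv)$ and $T_i=T(v_i)$, where $v_1,v_2,v_3$ is a basis. Then $\Omega=T_1\oplus T_2\oplus T_3$. Let $\{i,j,l\}=\{1,2,3\}$.

The space $T(v_i+\lambda v_j)$ is a complement of $T_j$ in $T_i\oplus T_j$. So it is the graph of a linear map $\theta_{ji}(\lambda):T_i\to T_j$. We have $\theta_{ji}(0)=0$ and $\theta_{ij}(1)=\theta_{ji}(1)^{-1}$. In particular, all $T_i$ are nonzero.

The space $T(v_i+\lambda v_j+\mu v_l)$ is a complement of $T_j\oplus T_l$. It lies in both $T(v_i+\lambda v_j)+T_l$ and $T(v_i+\mu v_l)+T_j$. Hence it equals

$$\{y+\theta_{ji}(\lambda)y+\theta_{li}(\mu)y:y\in T_i\}.$$

Since $T(v_i+\lambda v_j+(\mu+\nu\lambda)v_l)\subset T(v_i+\mu v_l)+T(v_j+\nu v_l)$, comparison of components gives

$$\theta_{li}(\mu+\nu\lambda)=\theta_{li}(\mu)+\theta_{lj}(\nu)\theta_{ji}(\lambda).\tag{11}$$

The maps $\theta_{ji}(1)$ therefore identify the three spaces consistently. After this identification, take $\mu=0$ in (11), first with $\nu=1$ and then with $\lambda=1$. It follows that $\theta_{ji}$ does not depend on the indices. Now (11) says that it is a ring homomorphism. ∎

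COROLLARY 1. *The class $\mathcal L(\mathbb R)$ is derivable over $E$ if and only if $E$ contains a copy of the field of real algebraic numbers.*

Proof. By Tarski's theorem, a system over $\mathbb Z$ solvable in $\mathbb R$ has a real algebraic solution. This gives sufficiency.

Conversely, let $\mathbb R\preceq E$ with bound $h$. Then $E$ has characteristic 0. Put $E_0=E\cap\overline{\mathbb Q}$ inside $\overline E$. Every finite Galois extension $F/\mathbb Q$ embeds in $K_0(\sqrt{-1})$ for some real number field $K_0$. Hence it embeds in an extension of $E$ of degree at most $2h$. By normality,

$$[FE_0:E_0]=[F:F\cap E]=[FE:E]\le2h.$$

Thus $[\overline{\mathbb Q}:E_0]<\infty$. By the Artin–Schreier theorem, $E_0$ is real closed or algebraically closed. ∎

COROLLARY 2. *If $K$ is infinite and $E$ is algebraically closed, then $\mathcal L(K)$ is derivable over $E$ if and only if the characteristics agree. In particular, $\mathcal L(\mathbb R)\wedge\mathbb Z^2$ is not derivable over any field of positive characteristic. Moreover, an infinite field which is trace definable in an algebraically closed field has the characteristic of that field.*

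Proof. The first assertion follows from the Theorem and the Nullstellensatz. For the second, note that every finite subset of $\mathbb Q^2$ can be scaled into $\mathbb Z^2$.

Trace definability of $K$ in $E$ provides a map $K\to E^n$ under which the relation $y=ax+b$ is the inverse image of a definable subset of $E^{4n}$. By quantifier elimination, that subset is a Boolean combination of algebraic sets. The vertical lines form a class of index 1. So $\mathcal L(K)$ is derivable over $E$. ∎

COROLLARY 3. *There are continuum many subfields $K\subset\mathbb R$ such that none of the classes $\mathcal L(K)$, all of index 2, can be obtained by finitely many Boolean operations from classes of index 1 and inverse images of the others.*

Proof. For a set $S$ of primes, let $K_S=\mathbb Q(\sqrt p:p\in S)$. Adjoining to $K_T$ the square roots of $r$ primes outside $T$ gives an extension of degree $2^r$. So $K_S\preceq K_T$ exactly when $S\setminus T$ is finite. Take continuum many infinite sets of primes with finite pairwise intersections and apply the Theorem. ∎

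Remark 1. The Theorem also covers the linear combinations considered in [13]. Let $\mathcal G$ be derivable over $E_1,\dots,E_k$. Suppose that on every finite $J$, the indicator of each line has the form $\sum\lambda_i\chi_{B_i}$ with $B_i\in\mathcal G$ and $\sum|\lambda_i|\le r$. The dual of $\mathcal G$ is a VC class, so the Vapnik–Chervonenkis theorem (see [2]) applies to the positive and negative parts of $(\lambda_i)$. It approximates the indicator, uniformly within $1/4$, by a combination of boundedly many $\chi_{B_i}$. The trace of the line is a union of atoms of the algebra generated by these $B_i$. So $\mathcal L(K)$ is derivable as well.

Remark 2. The fields must be fixed before $J$ is chosen. On a finite subset of $\mathbb Z^2$, the lines form a linear class of rank 3 over $\mathbb F_p$ for every large $p$. For fixed $p$, our proof gives no rate at which the rank or the number of operations must grow. It also does not treat starting classes defined by polynomial inequalities.
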